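# For Smooth Control Systems with Generic Drift, Strong Local Minimizers Are Also Relaxed Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong local minimizer of an endpoint-constrained optimal control problem may cease to be one when the velocity sets are convexified. Palladino and Vinter showed that such a minimizer is abnormal. We show that, for generic smooth dynamics, it does not exist. Take any $d$-parameter family of smooth control systems, with a compact control set and endpoint constraints that vary in a Lipschitz manner, and add one generic smooth time-dependent drift. Then, for every value of the parameter, all but at most $2^{d-1}$ feasible relaxed trajectories are uniform limits of feasible ordinary trajectories. This bound is sharp. It follows that, for every parameter value and every continuous cost, each strong local minimizer, normal or not, is a relaxed strong local minimizer. If the feasible relaxed trajectories form a nonempty bounded set, there is an infimum gap if and only if every relaxed minimizer is an isolated point of this set and is not an ordinary trajectory. The results extend to a smooth state constraint that is inactive at the endpoints and admits inward and outward velocities.

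**Key words.** optimal control, relaxation, infimum gap, genericity, singular trajectories, state constraints

**AMS subject classifications.** 49J45, 49K15, 49K40

## 1. Introduction

We study the family of optimal control problems

$$
(P_{a,v})\quad\begin{cases}\text{minimize } g(x(\cdot))\\ \text{over absolutely continuous } x(\cdot):[0,1]\to\mathbb R^n \text{ such that}\\ \dot x(t)\in f(t,x(t),U,a)+v(t,x(t))\ \text{ a.e.},\\ (x(0),x(1))\in C_a.\end{cases}
$$

Here $U$ is a control set, $a\in A\subset\mathbb R^d$ is a parameter, and $v$ is a vector field, called the *drift*, which does not depend on $a$. The cost $g$ is any real function that is continuous for the uniform norm. An important case is $A=\mathbb R^{2n}$ and $C_a=\{a\}$, with $f$ independent of $a$. The family then comprises all point-to-point problems for one control system.

Solutions of the differential inclusion are called *ordinary trajectories*. Replacing its right side by the convex hull gives the *relaxed trajectories* and the relaxed problem $(R_{a,v})$. A trajectory is *feasible* if it satisfies the endpoint constraint. We write $\mathcal S(a,v)$ and $\mathcal S_{\rm rel}(a,v)$ for the sets of feasible ordinary and relaxed trajectories, with the uniform topology. Local minimizers of $g$ on these sets are *strong local minimizers* and *relaxed strong local minimizers*, respectively.

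Every relaxed trajectory is a uniform limit of ordinary ones, but the approximating trajectories need not be feasible. What relaxation adds to the problem is therefore described by the set

$$\mathcal G(a,v):=\mathcal S_{\rm rel}(a,v)\setminus\overline{\mathcal S(a,v)},$$

whose elements we call *gap trajectories*. They cause two phenomena, which Palladino and Vinter [12] distinguished.

*Type A.* A strong local minimizer fails to be a relaxed strong local minimizer.

*Type B.* A feasible relaxed trajectory has cost below the infimum over nearby feasible ordinary trajectories.

Warga [15, 16] proved that Type B forces the maximum principle to hold in abnormal form. Palladino and Vinter [12] proved that both types force an abnormal Hamiltonian inclusion, and they singled out Type A as the basic question. Later work has carried the implication from gap to abnormality to other necessary conditions, other extensions and other topologies [6, 11, 13]. Motta, Palladino and Rampazzo [10] give a recent account, together with higher order results for impulsive extensions.

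These theorems do not decide what happens at an abnormal trajectory, and abnormal trajectories cannot be perturbed away. In point-to-point problems, for instance, every trajectory that ends on the boundary of the reachable set is abnormal. Augier, Korda and Rios-Zertuche [1, section 6] list as open both the characterization of relaxation gaps and the question of their genericity and structural stability.

We answer these questions for smooth endpoint-constrained problems with a generic drift. The two types behave differently. Type B can persist under all small perturbations of the drift, already in one-parameter families. Type A disappears from all members of a finite-dimensional family at once. The reason is that Type A requires infinitely many gap trajectories, while for generic $v$ the set $\mathcal G(a,v)$ is finite for *every* $a$. We assume no normality, controllability or rank condition. Our concern is with the exceptional parameter values at which gaps occur, on which a statement about almost every $a$ would be silent.

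Several earlier ideas enter. The form of the finiteness theorem is suggested by the theorem of Bernard and Contreras [2] on minimizing measures in families of Lagrangians. Our last step is a cone argument of the kind used by Zajíček [17]. Generic singular trajectories of control-affine systems are known to have corank one [3, 4]. We prove the variant that we need, in which only the drift varies and the control set is arbitrary, by a reduction in the spirit of Sussmann [14]. The combination of chattering controls with a fixed point theorem is due to Warga and Gamkrelidze [7, 16].

Throughout, "smooth" means $C^\infty$, intervals have positive length, and subscripts $t,x,y,z$ denote partial derivatives. We write $B$ for the closed unit ball, $d_C$ for the distance to $C$, $\operatorname{ri}$ for relative interior and $\dim_H$ for Hausdorff dimension. The space $\mathcal V=C^\infty(\mathbb R\times\mathbb R^n;\mathbb R^n)$ of drifts carries the topology of locally uniform convergence of all derivatives. It is a separable Fréchet space.

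Call a closed set $\mathcal N\subset\mathcal V$ *thin* if there are $\nu_1,\dots,\nu_k\in\mathcal V$ such that
$$\Big\{c\in\mathbb R^k : v+\sum c_j\nu_j\in\mathcal N\Big\}$$
is Lebesgue null for every $v\in\mathcal V$. A property holds for *generic* $v$ if it holds outside a countable union of thin sets. It then holds on a set that is residual, hence dense, and also prevalent in the sense of [8].

## 2. The structure of the gap for generic drifts

We use the following hypotheses.

**(H1)** $U$ is a nonempty compact metric space. The map $f:\mathbb R\times\mathbb R^n\times U\times\mathbb R^d\to\mathbb R^n$ is smooth in $(t,x,a)$, and it is continuous in $(t,x,u,a)$ together with all these derivatives.

**(H2)** The sets $C_a\subset\mathbb R^{2n}$ are closed. For each $a\in A$ and $e\in C_a$, we have $d_{C_{a'}}(e)=O(|a'-a|)$ as $a'\to a$ in $A$.

For example, the translates of an arbitrary closed set satisfy (H2).

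**THEOREM 2.1.** *Assume (H1) and (H2). For generic $v$, the following hold.*

(a) *For every $a\in A$, the set $\mathcal G(a,v)$ has at most $2^{d-1}$ elements.*

(b) *For $k=1,\dots,d$,*
$$\dim_H\{a\in A:\ \#\mathcal G(a,v)>2^{k-2}\}\le d-k.$$

**THEOREM 2.2.** *Assume (H1) and (H2). For generic $v$, the following hold for every $a\in A$ and every continuous cost $g$.*

(a) *Every strong local minimizer is a relaxed strong local minimizer.*

(b) *A feasible relaxed trajectory is a gap trajectory if and only if it is not ordinary and is isolated in $\mathcal S_{\rm rel}(a,v)$.*

(c) *Suppose that $\mathcal S_{\rm rel}(a,v)$ is nonempty and bounded. Then $\inf(R_{a,v})<\inf(P_{a,v})$ if and only if every minimizer of $(R_{a,v})$ is isolated in $\mathcal S_{\rm rel}(a,v)$ and is not ordinary.*

**THEOREM 2.3.** *For each $d\ge1$ there are data satisfying (H1) and (H2), with $n=2$ and $U=\{-1,1\}$, and a neighborhood of $0$ in $\mathcal V$, with the following property. For every $v$ in this neighborhood there is $a\in A$ such that $\#\mathcal G(a,v)\ge2^{d-1}$, the problem $(P_{a,v})$ has a minimizer, and $\inf(R_{a,v})<\min(P_{a,v})$.*

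Theorems 2.1 and 2.2 are proved in section 5, and Theorem 2.3 in section 3.

*Comments.*

(1) The drift is chosen after the family $(f,C_a)$, but before the parameter and the cost. In particular, one arbitrarily small perturbation of a given smooth system removes Type A for all pairs of endpoints and all costs.

(2) Theorem 2.2(b) is an exact relaxation theorem under endpoint constraints. It says that $\overline{\mathcal S}$ is the union of $\mathcal S$ and the set of accumulation points of $\mathcal S_{\rm rel}$.

(3) Theorem 2.3 shows that $2^{d-1}$ is the best bound in terms of $d$. It also shows that Theorem 2.2(a) has no analogue for global minimizers.

(4) The data are smoother than in [12]. The drift may depend on time and acts on all state components. We make no assertion about perturbations restricted to autonomous drifts.

## 3. Two examples

### 3.1. Pontryagin normality does not replace genericity

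Take the problem

$$
\begin{cases}\text{minimize } -x_1(1)\text{ subject to}\\ \dot x_1=0,\quad \dot x_2=ux_1,\quad \dot x_3=ux_2,\quad \dot x_4=x_3,\quad u\in\{-1,1\},\\ x_2(0)=x_3(0)=x_4(0)=x_4(1)=0.\end{cases}
$$

With $w(t)=\int_0^tu$, the trajectories satisfying the initial conditions are $\alpha X(\cdot)$, $\alpha\in\mathbb R$, where
$$X(t)=\Big(1,\ w(t),\ \tfrac12w(t)^2,\ \tfrac12\int_0^t w^2\Big).$$
An ordinary control has $w\not\equiv0$, so feasibility forces $\alpha=0$. Thus $\bar x\equiv0$ is a minimizer. It is not a relaxed strong local minimizer, because the constant arcs $(\alpha,0,0,0)$ are feasible relaxed trajectories.

Now let $(p(\cdot),\lambda)$ be Pontryagin multipliers for $(\bar x,u)$, where $u$ is any ordinary control. Transversality gives $p_1(0)=0$, $p_1(1)=\lambda$ and $p_2(1)=p_3(1)=0$. Since $p\cdot X$ is constant,
$$\lambda+\tfrac12p_4(1)\int_0^1w^2=0.$$
Hence $\lambda=0$ implies $p\equiv0$, and every feasible ordinary process is normal. So Theorem 2.2(a) can fail for an individual drift. The example also shows that the averaged costate inclusion in the Type A theorem of [13] cannot be replaced by the usual costate equation.

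### 3.2. Proof of Theorem 2.3

We construct $d-1$ successive obstacles, each of which can be passed optimally on either side. Fix $L$ with $(L-2)^3>480d$, and put $t_j=2jL$ and $\tau_j=t_j-L$. We work on $[0,t_d]$, which can be rescaled to $[0,1]$.

Choose a smooth $\chi\ge0$, supported in $[-\frac12,\frac12]$, with $\int\chi=20$. Choose a smooth $\beta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The state is $(y,z)$, the cost is $z(t_d)$, $A=\mathbb R^d$, and

$$
\begin{aligned}
\dot y&=u+v_1,\qquad u\in\{-1,1\},\\
\dot z&=y^2-\sum_{j=1}^{d-1}\chi(t-\tau_j)\big[(1+a_j)\beta(y)+(1-a_j)\beta(-y)\big]+v_2,\\
C_a&=\{(0,0)\}\times\mathbb R\times\big(\{a_d\}\cup[1,\infty)\big).
\end{aligned}
$$

Relaxation allows $u\in[-1,1]$. Call the sum the *reward*, and call $[\tau_j-\frac12,\tau_j+\frac12]$, for $j<d$, the $j$th *window*. We only use parameters with $|a_j|\le1$ for $j<d$. All trajectories below lie in a fixed compact set. The symbol $o(1)$ refers to $v\to0$ in $C^2$ on a neighborhood of this set.

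Put $s=2y+\partial_yv_2$. The set $\Sigma=\{s=0\}$ is a graph $y=Y(t,z)$, with $Y=o(1)$ in $C^1$. Along trajectories, $\dot s=2u+o(1)$.

**Claim 3.1.** *Let $v$ be small and $i<j$. Suppose that a relaxed trajectory minimizes $z(t_j)$ among those starting at time $t_i$ from a given point with $y=o(1)$. Then it lies in $\Sigma$ on $[t_l-1,t_l]$ for $i<l\le j$. In particular it is not ordinary.*

*Proof.* The total reward is at most $40(d-1)$. Comparison with $u\equiv0$ therefore gives $\int y^2\le40d$.

The maximum principle supplies a costate $(p,q)$, with terminal value $(0,1)$, such that $u=-\operatorname{sign}p$ wherever $p\ne0$. The equation for $q$ gives $q=1+o(1)$. Outside the windows, $\dot p=-p\,\partial_yv_1-qs$. There $P=p\exp(\int\partial_yv_1\,dt)$ satisfies $\dot P=-\rho s$ with $\rho>0$.

Suppose that $s(t^*)>0$ for some $t^*\in(t_l-1,t_l)$. The opposite sign is treated symmetrically. If $P(t^*)\ge0$, then $P$ and $s$ both increase backward in time, and $u=-1$ on $[t^*-L+2,t^*]$. If $P(t^*)<0$, then $P$ decreases and $s$ increases forward in time. For $l=j$ this contradicts $P(t_j)=0$, and for $l<j$ it gives $u=1$ on $[t^*,t^*+L-2]$. So $u$ is constantly $1$ or $-1$ on an interval of length $L-2$. Then $\int y^2\ge(L-2)^3/12-o(1)>40d$, a contradiction.

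Thus $s=0$ on $[t_l-1,t_l]$, and so $u=o(1)$ there. □

Starting from $\xi_0=(0,0)$, we choose $a_j$ and points $\xi_j$ successively. For $j<d$, minimize $z(t_j)$ over relaxed trajectories from $(t_{j-1},\xi_{j-1})$. One of the two tents $y=\pm(3-|t-\tau_j|)_++o(1)$ changes $z$ by at most $18-20+o(1)$. Hence every minimizer collects a positive reward, and visits $\{y\ge1\}$ or $\{y\le-1\}$ during the window. It cannot visit both, since $|\dot y|<2$.

Let $A^\pm$ be the set of $a_j\in[-1,1]$ for which some minimizer visits $\{\pm y\ge1\}$ during the window. These sets are closed, by compactness of the relaxed trajectories. They cover $[-1,1]$, and $\pm1\in A^\pm$. So we may choose $a_j\in A^+\cap A^-$, which gives two distinct minimizers. Both end in $\Sigma$ with the same value of $z$, hence at the same point $\xi_j$.

For $j=d$ take any minimizer, with endpoint $\xi_d$, and let $a_d$ be the $z$-coordinate of $\xi_d$. Concatenation gives $2^{d-1}$ distinct feasible relaxed trajectories.

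We check that $a_d$ is the least value of $z(t_d)$ over all relaxed trajectories from the origin. For a fixed control starting from $(t_{j-1},Y(t_{j-1},\zeta),\zeta)$, we have $\partial z(t_j)/\partial\zeta=1+o(1)$. So the minimum of $z(t_j)$ increases with $\zeta$. By Claim 3.1, a global minimizer lies in $\Sigma$ at $t_1,\dots,t_d$. By induction on $j$, its value $z(t_j)$ is at least the $z$-coordinate of $\xi_j$, as required.

In particular $a_d\le o(1)<1$. By Claim 3.1 no ordinary trajectory has $z(t_d)=a_d$, so every feasible ordinary trajectory has $z(t_d)\ge1$. All the concatenations are therefore gap trajectories.

Finally, some ordinary control gives $z(t_d)<1$, by the relaxation theorem, and $u\equiv1$ gives $z(t_d)>1$. Switching from one to the other at a suitable time gives $z(t_d)=1$. Hence $\min(P_{a,v})=1>a_d=\inf(R_{a,v})$. □

## 4. State constraints

We now add to $(P_{a,v})$ and $(R_{a,v})$ the constraint

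$$h(t,x(t))\le0\quad\text{for all }t\in[0,1],\tag{4.1}$$

and include it in the definitions of feasibility, $\mathcal S$, $\mathcal S_{\rm rel}$ and $\mathcal G$.

**(H3)** The function $h:\mathbb R\times\mathbb R^n\to\mathbb R$ is smooth.

Call a feasible relaxed trajectory $x(\cdot)$ *qualified* if $h(0,x(0))<0$, $h(1,x(1))<0$, and, whenever $h(t,x(t))=0$, the function
$$u\mapsto h_t(t,x(t))+h_x(t,x(t))\cdot\big(f(t,x(t),u,a)+v(t,x(t))\big)$$
takes both a negative and a positive value on $U$. This is the usual inward pointing condition (see, e.g., [5]), imposed in both directions of time. By compactness, the qualified trajectories form a relatively open subset of $\mathcal S_{\rm rel}(a,v)$.

**THEOREM 4.1.** *Assume (H1)–(H3). For generic $v$, assertions (a) and (b) of Theorem 2.1 hold with $\mathcal G(a,v)$ replaced by the set of qualified gap trajectories.*

**THEOREM 4.2.** *Assume (H1)–(H3). For generic $v$, every $a\in A$ and every continuous $g$, assertions (a) and (b) of Theorem 2.2 hold for qualified trajectories. Assertion (c) holds whenever all minimizers of $(R_{a,v})$ are qualified.*

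The qualification cannot simply be omitted. Take $\dot y=u+v_1$, $\dot z=u^2+v_2$, $|u|\le1$ and $h=y^2$, with initial point $(0,0)$, free terminal point and cost $-z(1)$. For every small $v$ there is exactly one feasible ordinary trajectory, given by $u=-v_1$. It is not a relaxed strong local minimizer, since relaxation permits any $\dot z-v_2\in[v_1^2,1]$.

## 5. Proof of the theorems

Theorems 2.1 and 2.2 are the case $h\equiv-1$ of Theorems 4.1 and 4.2, so we prove the latter.

Lemmas 5.1 and 5.2 show that, for generic $v$, the endpoint of a qualified relaxed trajectory that is not ordinary can be moved throughout a solid cone. Lemma 5.3 deduces that the gap at such a trajectory can be closed by changing the drift near any point of its graph. Distinct gap trajectories then impose independent conditions on $(a,v)$, and we count these conditions.

### 5.1. Constrained systems

Let $\ell\in\{1,2\}$ and $q=(\ell+1)n$. Let $\mathcal Z\subset\mathbb R^q$ be the open set of points $z=(x,p_1,\dots,p_\ell)$ whose row vectors $p_1,\dots,p_\ell$ are linearly independent. The *lift* of a vector field $X(t,x,a)$ is
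$$\hat X=(X,\,-p_1X_x,\,\dots,\,-p_\ell X_x).$$

A *constrained system* with $m$ controls and $r$ constraints consists of an open set $\Omega\subset\mathbb R\times\mathcal Z\times\mathbb R^d$ and smooth maps $Z_0,\dots,Z_m:\Omega\to\mathbb R^q$ and $\gamma:\Omega\to\mathbb R^r$, with $\gamma_z$ of rank $r$ everywhere. These data do not depend on $v$. A *solution* consists of a parameter $a$, a Lipschitz arc $z(\cdot)$ and a bounded measurable function $w(\cdot)$ on some interval, such that $(t,z(t),a)\in\Omega$ and

$$\dot z=\hat v+Z_0+\sum_{i=1}^mw_iZ_i\ \text{ a.e.},\qquad\gamma(t,z(t),a)=0.\tag{5.1}$$

Controls that agree almost everywhere are identified.

**LEMMA 5.1.** *Fix a constrained system.*

(i) *If $r>m$, then for generic $v$ there is no solution.*

(ii) *Let $r=m\ge1$. Let $K$ be a locally Lipschitz multifunction on $\Omega$ whose values are compact convex subsets of $\mathbb R^m$ with nonempty interior. Then, for generic $v$, every solution has a subinterval on which $(z,w)$ is smooth and $w(t)\notin\partial K(t,z(t),a)$.*

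*Proof.* A *formal solution* is a parameter $a$ with a smooth curve $(z,w)$, defined near some $t_0$, for which $\gamma(t,z(t),a)\equiv0$ and the residual $\dot z-\hat v-Z_0-\sum w_iZ_i$ vanishes to infinite order at $t_0$.

*Step 1. For any $v$ and any solution, either the solution is smooth on a subinterval, or there is a formal solution with some component $w_i\equiv0$.*

Fix the solution and suppress $a$. A *subarc* is the graph of $z(\cdot)$ over an open subinterval. Consider smooth $\mathbb R^s$-valued maps $\varphi(t,z)$, defined near some subarc and vanishing on it, whose first $r$ components are $\gamma$ and for which $\varphi_z$ has rank $s$. Choose one with $s$ maximal. After shrinking, $\mathcal M=\{\varphi=0\}$ is a manifold with coordinates $(t,y)$, where $y$ consists of $q-s$ components of $z$.

Any smooth function $\psi$ on $\mathcal M$ that vanishes on a subarc vanishes there to infinite order. Indeed, $\psi_y=0$ on the subarc, since otherwise we could append $\psi$ to $\varphi$. Differentiating $\psi(t,y(t))=0$ then gives $\psi_t=0$ on the subarc. Now apply the same argument to the derivatives of $\psi$.

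Put $b=\varphi_t+\varphi_z(\hat v+Z_0)$ and $G=\varphi_z\,[Z_1\cdots Z_m]$. Along the subarc, $b+Gw=0$ a.e. Shrink the subarc so that $G$ has constant rank $\rho$ along it and a fixed $\rho\times\rho$ minor is nonzero. Define a smooth function $\tilde w(t,z)$ near the subarc as follows. Set the components outside the columns of this minor to zero, and solve the $\rho$ equations of $b+G\tilde w=0$ that belong to its rows. Along the subarc these rows span the row space of $G$, so $b+G\tilde w=G(\tilde w-w)=0$ there.

If $\rho=m$, then $w=\tilde w(t,z)$ a.e., and the solution is smooth on the subarc. If $\rho<m$, let $\varphi_z^\dagger$ be a smooth right inverse of $\varphi_z$ and solve
$$\dot z=\hat v+Z_0+\sum\tilde w_iZ_i-\varphi_z^\dagger(b+G\tilde w)$$
from a point $(t_0,z(t_0))$ of the subarc. The resulting smooth curve stays in $\mathcal M$. The last term vanishes to infinite order on $\mathcal M$ at the initial point, by the preceding observation. We thus have a formal solution, and a component of $\tilde w$ is identically zero.

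*Step 2. A dimension count.*

Cover $\{\gamma=0\}$ by countably many charts $z=\zeta(t,y,a)$, with $y\in\mathbb R^{q-r}$, and fix one. Put $\omega=(y,w)\in\mathbb R^{q-r+m}$ and $N=2(d+q)+1$. For a smooth curve $\omega(\cdot)$, the derivatives of the residual of order less than $N$ at $t_0$ form a vector $\Psi_v(J)\in\mathbb R^{qN}$. It is a smooth function of the jet
$$J=(t_0,a,\omega(t_0),\dots,\omega^{(N)}(t_0)),$$
and is jointly continuous in $(v,J)$. We claim:

(5.2) *If $\mathcal J$ is a compact set of jets with $\dim_H\mathcal J<qN$, then $\{v:\Psi_v(J)=0\text{ for some }J\in\mathcal J\}$ is thin.*

This set is closed by compactness. Let $\Pi$ be the finite-dimensional space of fields $\pi=\alpha(t)+\Lambda(t)x$, where $\alpha$ and $\Lambda$ are polynomials of degree less than $N$. Then
$$\Psi_{v+\pi}(J)=\Psi_v(J)-\mathcal L(J)\pi,$$
where $\mathcal L(J)$ is linear and depends smoothly on $J$.

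The map $\mathcal L(J)$ is onto. Given smooth functions $k_0,\dots,k_\ell$, independence of the $p_l$ lets us solve $-p_l(t)\Lambda(t)=k_l(t)$, $1\le l\le\ell$, for a smooth $\Lambda$. Set $\alpha=k_0-\Lambda x(t)$ and take Taylor polynomials at $t_0$.

Locally in $J$, the equation $\Psi_{v+\pi}(J)=0$ therefore determines $qN$ coordinates of $\pi$ as smooth functions of $J$ and the remaining coordinates. The set of $\pi$ satisfying it for some $J\in\mathcal J$ has dimension at most $\dim_H\mathcal J+\dim\Pi-qN<\dim\Pi$. This proves (5.2).

If $r>m$, the whole jet space has dimension at most $1+d+(q-1)(N+1)<qN$. Exhausting it by compact sets, we find that for generic $v$ there is no formal solution. With Step 1 this proves (i).

If $r=m$, apply the same conclusion to the $m$ systems obtained by deleting one control. By Step 1, for generic $v$ every solution is smooth on a subinterval.

*Step 3. The boundary of $K$.*

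Write $\theta=(t,z,a)$. The set $\Gamma=\{(\theta,w):w\in\partial K(\theta)\}$ is closed in $\Omega\times\mathbb R^m$. Near any of its points $(\theta_0,w^0)$, it is a Lipschitz graph after a rotation of the $w$-coordinates. To see this, take a ball with center $w^*$ contained in $K(\theta)$ for all $\theta$ near $\theta_0$, and direct the last axis along $w^0-w^*$. The function $\max\{s:(w',s)\in K(\theta)\}$ is concave and bounded in $w'$ near the projection of $w^*$. It is therefore uniformly Lipschitz in $w'$, and then Lipschitz in $\theta$ because $K$ is.

Countably many such graphs cover $\Gamma$, and a rotation of $w$ only recombines the $Z_i$. So it suffices to exclude, for generic $v$, smooth solutions in one chart satisfying
$$\omega_q(t)=\psi(t,a,\omega'(t)),\qquad\omega'=(\omega_1,\dots,\omega_{q-1}),\tag{5.3}$$
where $\psi$ is a given Lipschitz function.

Exhaust the domain of $(t,a,\omega)$ by compact sets $D_R$, $R\in\mathbb N$. Let $\mathcal J_R$ consist of the jets at $t_0$ of smooth curves that, on $[t_0-1/R,t_0+1/R]$, satisfy (5.3), remain in $D_R$ and have $C^{N+1}$ norm at most $R$.

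Suppose that two such jets agree to within a small $\delta$ in all coordinates except those of $\omega_q$. Compare the two curves at time displacements $|s|\le\delta^{1/(N+1)}$ from their base times. By Taylor's formula their components $\omega'$ differ by $O(\delta)$. By (5.3) so do their components $\omega_q$, and hence so do the Taylor polynomials of $\omega_q$ of degree $N$. Rescaling the interval and using equivalence of norms on polynomials, we find that the $l$th derivatives of $\omega_q$ at the base times differ by $O(\delta^{1-l/(N+1)})$.

Thus $\mathcal J_R$ can be covered by $O(\delta^{-D})$ closed cubes of side $\delta$, where
$$D=1+d+(q-1)(N+1)+\sum_{l=0}^N\frac l{N+1}=qN-\frac12.$$
Applying (5.2) to the closures of the sets $\mathcal J_R$ completes the proof. □

### 5.2. A cone of endpoint variations

For a probability measure $\mu$ on $U$, write $f_\mu=\int f(\cdot,\cdot,u,\cdot)\,\mu(du)$. A *relaxed control* is a weakly measurable family $\sigma=(\sigma_t)$ of probability measures. The relaxed trajectories are exactly the solutions of $\dot x=f_{\sigma_t}+v$ for such $\sigma$ [16]. We measure differences of relaxed controls by the essential supremum $\|\cdot\|$ of the total variation norm. When $x$ and $\sigma$ are given, $\Phi(t,s)$ denotes the transition matrix of $\mathcal A(t)=(f_{\sigma_t}+v)_x(t,x(t),a)$.

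Fix a countable, weakly dense set $\mathcal D$ of probability measures on $U$. For $m\ge1$ and $\mu_0,\dots,\mu_m\in\mathcal D$, put
$$X_0=f_{\mu_0},\qquad X_i=f_{\mu_i}-f_{\mu_0}\quad(1\le i\le m),\qquad Z_i=\hat X_i\quad(0\le i\le m).$$
We associate three constrained systems with this tuple.

**(S1)** Here $\ell=1$ and $\gamma=(p\cdot X_i)_{i=1}^m$, on the set where $Z_1,\dots,Z_m$ are independent. The gradient of $p\cdot X_i$ is $(p(X_i)_x,X_i)$, so $r=m$. To define $K$, project the set of vectors $\hat f_\mu-Z_0$, with $\mu$ any probability measure, orthogonally onto the span of $Z_1,\dots,Z_m$, and take coordinates in this basis. Then $K$ is locally Lipschitz, with compact convex values containing the standard simplex.

**(S2)** Here $\ell=2$ and $\gamma=(p_1\cdot X_i,\,p_2\cdot X_i)_{i=1}^m$, on the set where $X_1,\dots,X_m$ are independent. Thus $r=2m$.

**(S3)** Here $\ell=1$ and $\gamma=((p\cdot X_i)_{i=1}^m,\,h)$, on the set where $X_1,\dots,X_m$ are independent and $h_x\neq0$. Thus $r=m+1$.

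Let $\mathcal V_0$ be the set of drifts for which the conclusions of Lemma 5.1 hold for all of these countably many systems. A generic $v$ belongs to $\mathcal V_0$.

**LEMMA 5.2.** *Let $v\in\mathcal V_0$, and let $x\in\mathcal S_{\rm rel}(a,v)$ be qualified and not ordinary. There are a relaxed control $\sigma$ generating $x$, a basis $e_1,\dots,e_n$ of $\mathbb R^n$, a constant $M$, and a set $I$, either empty or a compact interval on which $h(t,x(t))<0$, with the following property.*

*For each small $c>0$ there are relaxed controls $\sigma^{c,\xi}$, depending continuously on $\xi\in[0,1]^n$, whose trajectories $x^{c,\xi}$ from $x(0)$ satisfy, uniformly in $\xi$ as $c\downarrow0$:*

(i) $\|\sigma^{c,\xi}-\sigma\|\to0$;

(ii) $|x^{c,\xi}(t)-x(t)|\le Mc$ *for $t\notin I$;*

(iii) *whenever $\xi_i\in\{0,1\}$, the $i$th coordinate of $x^{c,\xi}(1)-x(1)$ in the basis is $c\xi_i+o(c)$.*

*Proof.* Call a relaxed control $\sigma$ generating $x$ *regular* if the vectors
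$$\int_0^1\Phi(1,t)\,(f_{\sigma'_t}-f_{\sigma_t})(t,x(t),a)\,dt$$
span $\mathbb R^n$ as $\sigma'$ ranges over all relaxed controls. If $x$ has a regular control, choose $\sigma^1,\dots,\sigma^n$ giving a basis $e_1,\dots,e_n$. Then $I=\emptyset$ and $\sigma^{c,\xi}=\sigma+c\sum\xi_i(\sigma^i-\sigma)$ have the required properties.

Assume from now on that $x$ has no regular control. For any generating control, take a nonzero covector $\pi$ annihilating the above vectors, and put $p(t)=\pi\Phi(1,t)$. Varying the control on arbitrary measurable sets, and using continuity, we obtain
$$p(t)\cdot(f_\mu-f_{\mu'})(t,x(t),a)=0\quad\text{for all }t,\mu,\mu'.\tag{5.4}$$
The arc $z=(x,p)$ satisfies $\dot z=\hat v+\hat f_{\sigma_t}$.

*Step 1. Reduction to an interior control.*

Consider the convex sets $Q(t)=\{f_\mu(t,x(t),a)\}$ and $\hat Q(t)=\{\hat f_\mu(t,z(t),a)\}$, where $\mu$ ranges over all probability measures. Their dimensions are lower semicontinuous in $t$. Since $x$ is not ordinary, $Q(t)$ is not always a point. So both dimensions are constant and positive on some interval.

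On a smaller interval, $\hat Q(t)$ has an affine basis given by a fixed tuple from $\mathcal D$. By (5.4), $z$ solves (S1) for this tuple, with $w(t)\in K$. Lemma 5.1(ii) gives a subinterval on which $z$ is smooth and $\dot z-\hat v\in\operatorname{ri}\hat Q(t)$. A linear map carries the relative interior of a convex set onto that of its image. Hence $\dot x-v\in\operatorname{ri}Q(t)$ on this subinterval.

Now let $m=\dim Q(t)$. At one interior time, choose a new tuple $\mu_0,\dots,\mu_m\in\mathcal D$ whose velocities are the vertices of an $m$-simplex containing $\dot x-v$ in its relative interior. Since $\dim Q(t)$ is constant, there is a compact interval $I$ on which $X_1,\dots,X_m$ are independent and
$$\dot x=v+X_0+\sum\bar w_iX_i,$$
with $\bar w$ smooth and interior to the standard simplex. Redefine $\sigma_t=\mu_0+\sum\bar w_i(t)(\mu_i-\mu_0)$ on $I$. The new control still generates $x$. So it is not regular, and it has its own costate satisfying (5.4).

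If $h(t,x(t))=0$ throughout $I$, then $h_x\ne0$ there, because $x$ is qualified. This would give a solution of (S3), which is impossible. We may therefore shrink $I$ so that $h(t,x(t))<0$ on it.

*Step 2. The endpoint map.*

For $w$ near $\bar w$ in $L^\infty(I;\mathbb R^m)$, use the control $\mu_0+\sum w_i(\mu_i-\mu_0)$ on $I$ and $\sigma$ elsewhere. Let $E(w)$ be the resulting terminal state minus $x(1)$. The map $E$ is $C^1$.

A covector annihilates the range of $DE(w)$ exactly when the corresponding costate annihilates $X_1,\dots,X_m$ on $I$. One nonzero such covector gives a solution of (S1) with control $w$. Two independent ones give a solution of (S2). Since $v\in\mathcal V_0$ and $\sigma$ is not regular, we conclude:

- $DE(\bar w)$ has rank exactly $n-1$;
- $DE(w)$ is onto whenever $w$ is smooth on no subinterval of $I$.

Choose the basis so that $e_1,\dots,e_{n-1}$ span the range of $DE(\bar w)$. Smooth functions are dense in $L^1$, so some space $S$ of smooth functions is mapped isomorphically onto this range. By the inverse function theorem there is a local $C^1$ chart
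$$w(y,\vartheta)=\bar w+\vartheta+s(y,\vartheta),\qquad y\in\mathbb R^{n-1},\quad\vartheta\in\ker DE(\bar w),\quad s(y,\vartheta)\in S,$$
with $w(0,0)=\bar w$, in which
$$E(w(y,\vartheta))=(y,\phi(y,\vartheta)),\qquad\phi(0,0)=0,\quad D\phi(0,0)=0.$$

The function $\phi(0,\cdot)$ does not vanish identically near $0$. If it did, $DE$ would have rank $n-1$ at every $w(0,\vartheta)$ with $\vartheta$ small. But the kernel contains continuous nowhere differentiable functions of arbitrarily small norm, obtained by correcting one such function by an element of $S$ and scaling. For these $\vartheta$ the control $w(0,\vartheta)$ is nowhere smooth, so $DE$ is onto there.

After changing the sign of $e_n$ if necessary, we thus have $\vartheta_j\to0$ with $\phi(0,\vartheta_j)>0$. For small $c$, let $j(c)$ be the largest $j$ with $\phi(0,\vartheta_j)\ge c$. Then $j(c)\to\infty$ as $c\downarrow0$. The segment $[0,\vartheta_{j(c)}]$ contains a subsegment $[\vartheta',\vartheta'']$ on which $\phi(0,\cdot)$ starts at $0$, ends at $c$ and remains in $[0,c]$. Let $\sigma^{c,\xi}$ be the control corresponding to
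$$y=c(\xi_1,\dots,\xi_{n-1}),\qquad\vartheta=\vartheta'+\xi_n(\vartheta''-\vartheta').$$

Property (i) holds because $\vartheta_{j(c)}\to0$. Since $D\phi(0,0)=0$, we have $\phi(y,\vartheta)=\phi(0,\vartheta)+o(c)$, which gives (iii) and shows that $E=O(c)$. The trajectory is unchanged before $I$. After $I$ it has control $\sigma$ and terminal displacement $O(c)$, so Gronwall's inequality, applied backward, gives (ii). □

### 5.3. Closing one gap

A *tube* about $x$ is a set $\{(t,x'):0\le t\le1,\ |x'-x(t)|\le\rho\}$ with $\rho>0$.

**LEMMA 5.3.** *Let $a,v,x$ be as in Lemma 5.2. Let $W$ be an open neighborhood of $x$ in $C([0,1];\mathbb R^n)$, let $T$ be a tube about $x$, and let $O\subset\mathbb R^{1+n}$ be an open set meeting the graph of $x$. There are $\nu\in\mathcal V$, compactly supported in $O$, and $\eta>0$ such that $W\cap\mathcal S(a',v')\neq\emptyset$ whenever $a'\in A$, $v'\in\mathcal V$ and*
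$$0<c\le\eta,\qquad|a'-a|+\sup_T|v'-v-c\nu|\le\eta c.\tag{5.5}$$

*Proof.* Take the objects supplied by Lemma 5.2. Unless indicated otherwise, functions are evaluated along $x$.

*Step 1. Variations that enter the state constraint.*

Put $H(t)=h(t,x(t))$ and $\mathcal T=\{H=0\}$, a compact subset of $(0,1)$. Since $x$ is qualified, there are piecewise constant controls $\sigma^\pm$ and $\delta_0>0$ such that the functions $\theta^\pm=h_t+h_x\cdot(f_{\sigma^\pm}+v)$ satisfy $\pm\theta^\pm\ge\delta_0$ near $\mathcal T$. Define
$$y^-(t)=\int_0^te^{\lambda s}\Phi(t,s)(f_{\sigma^-}-f_\sigma)\,ds,\qquad y^+(t)=-\int_t^1e^{-\lambda s}\Phi(t,s)(f_{\sigma^+}-f_\sigma)\,ds.$$
We have
$$h_x(t)\,\Phi(t,s)\,(f_{\sigma^\pm}-f_\sigma)(s)=\theta^\pm(s)-\dot H(s)+O(|t-s|).$$
For $t\in\mathcal T$, integration by parts and $H\le0$ give $\int_0^te^{\lambda s}\dot H\,ds\ge0$ and $\int_t^1e^{-\lambda s}\dot H\,ds\le0$. Hence, uniformly on $\mathcal T$,
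$$\lambda e^{\pm\lambda t}\,h_x\cdot y^\pm(t)\le-\delta_0+o(1)\qquad(\lambda\to\infty).$$
Fix $\lambda$ large. There are then $\delta>0$ and an open neighborhood $\mathcal T'$ of $\mathcal T$, disjoint from $I$, on which $h_x\cdot y^\pm\le-3\delta$. If $\mathcal T$ is empty, take $\sigma^\pm=\sigma$, $\mathcal T'=\emptyset$ and $\delta=1$.

*Step 2. Joining the two variations inside $O$.*

Let $e=\frac12\sum e_i$. Choose $\kappa>0$ such that $\kappa|h_x|(M+|\Phi(t,1)e|)\le\delta$ on $[0,1]$. Choose a compact interval $I'\subset(0,1)$ over which the graph of $x$ lies in $O$. Let $\chi$ be a smooth nondecreasing function passing from $0$ to $1$, with $\dot\chi$ supported in the interior of $I'$. Put
$$y=(1-\chi)y^-+\chi\big(y^+-\kappa\Phi(\cdot,1)e\big),\qquad\beta^-=(1-\chi)e^{\lambda t},\qquad\beta^+=\chi e^{-\lambda t}.$$
Then $y(0)=0$, $y(1)=-\kappa e$, and
$$\dot y=\mathcal Ay+\sum_\pm\beta^\pm(f_{\sigma^\pm}-f_\sigma)+b(t),\tag{5.6}$$
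where $b$ is continuous and supported in the interior of $I'$.

Let $\epsilon>0$, to be fixed below. Choose a smooth $\nu$, compactly supported in $O$, such that $\nu(t,x(t))$ is uniformly close to $b(t)$. We require that replacing $b$ by $\nu(t,x(t))$ in (5.6), with the same initial value, gives a solution $\tilde y$ with $\|\tilde y-y\|_\infty\le\epsilon/3$.

*Step 3. The perturbed system.*

For small $c$,
$$\tilde\sigma^\xi=\sigma^{\kappa c,\xi}+c\sum_\pm\beta^\pm(\sigma^\pm-\sigma^{\kappa c,\xi})$$
is a relaxed control. With parameter $a$, drift $v+c\nu$ and initial state $x(0)$, its trajectory is $x^{\kappa c,\xi}+c\tilde y+o(c)$, uniformly in $(t,\xi)$. Indeed, the difference from $x^{\kappa c,\xi}$, divided by $c$, solves a linear equation whose coefficients converge uniformly to those of the equation for $\tilde y$, by Lemma 5.2(i).

Now assume (5.5), with $\eta$ small. By (H2) there is $(x_0',x_1')\in C_{a'}$ within $O(\eta c)$ of $(x(0),x(1))$. Let $\tilde x^\xi$ be the trajectory with control $\tilde\sigma^\xi$, data $(a',v')$ and initial state $x_0'$. We compare it with the preceding trajectory by Gronwall's inequality, using the Lipschitz constant of the system with data $(a,v+c\nu)$. It remains in $T$ and differs from that trajectory by $O(\eta c)$. Thus, for small $\eta$,
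$$\|\tilde x^\xi-x^{\kappa c,\xi}-cy\|_\infty\le\epsilon c,\qquad|x_1'-x(1)|\le\epsilon c.$$

Choose first $\epsilon$ and then $\eta$ small enough. On $\mathcal T'$, Lemma 5.2(ii) gives
$$h(t,\tilde x^\xi(t))\le(-3\delta+\delta+\epsilon|h_x|)\,c+O(c^2)<0.$$
Since $\tilde x^\xi$ is uniformly close to $x$, we also have $h<0$ off $\mathcal T'$, and $\tilde x^\xi\in W$. By Lemma 5.2(iii), when $\xi_i\in\{0,1\}$ the $i$th coordinate of $\tilde x^\xi(1)-x_1'$ is within $\kappa c/4$ of $\kappa c(\xi_i-\frac12)$. It is therefore negative on the face $\xi_i=0$ and positive on the face $\xi_i=1$.

*Step 4. Chattering.*

Keep $c,a',v'$ fixed. Take a finite continuous partition of unity $(\varphi_l)$ on $U$, with supports of diameter at most $1/j$, and a point $u^l$ in each support. On each interval $\Delta$ of the uniform grid of mesh $1/j$, use the values $u^1,u^2,\dots$ in turn, for the times $\int_\Delta\int_U\varphi_l\,d\tilde\sigma^\xi_t\,dt$.

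These times depend continuously on $\xi$, and so do the resulting ordinary trajectories from $x_0'$. By uniform continuity of $f$ and Gronwall's inequality, the trajectories converge to $\tilde x^\xi$ as $j\to\infty$, uniformly in $(t,\xi)$. This is the standard chattering construction [7, 16].

For large $j$ they lie in $W$ and satisfy the strict inequalities of Step 3. The Poincaré–Miranda theorem gives a value of $\xi$ for which the terminal state is exactly $x_1'$. The corresponding trajectory belongs to $W\cap\mathcal S(a',v')$. □

The conclusion of Lemma 5.3 remains true when $(\nu,\eta)$ is replaced by $(\alpha\nu,\alpha\eta)$ with $0<\alpha\le1$, as one sees by applying it with $\alpha c$ in place of $c$.

### 5.4. Proof of Theorem 4.1

*Step 1. Chains.*

Call arcs $x_1,\dots,x_k$ a *chain* if there are times $t_j$ such that $x_j(t_j)\ne x_l(t_j)$ whenever $j<l$. Any collection of more than $2^{k-2}$ distinct arcs contains a chain of length $k$.

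This is trivial for $k=1$. For $k\ge2$ we may assume that the collection is finite. Choose a time $t_1$ at which the arcs do not all agree. Some value attained at $t_1$ is taken by at most half of them. Let $x_1$ take this value, and apply induction to the arcs that do not.

*Step 2. Independent perturbations.*

Suppose that $a\in A$, $v\in\mathcal V_0$, and $x_1,\dots,x_k$ is a chain of qualified gap trajectories. From a fixed countable base of $C([0,1];\mathbb R^n)$, choose open sets $W_j\ni x_j$ with
$$W_j\cap\mathcal S(a,v)=\emptyset\qquad(j=1,\dots,k).\tag{5.7}$$
Choose open sets $O_j\ni(t_j,x_j(t_j))$ and tubes $T_l$ about $x_l$ such that $O_j\cap T_l=\emptyset$ for $j<l$. Lemma 5.3 gives pairs $(\nu_j,\eta_j)$. By rescaling them successively, we arrange that $\sup|\nu_l|\le\eta_j/(2k)$ for $j<l$.

For $c\in\mathbb R^k$ write $c\cdot\nu=\sum c_l\nu_l$ and $|c|_\infty=\max|c_l|$. The fields $\nu_l$ with $l<j$ vanish on $T_j$. Hence, if $c_j=|c|_\infty$,
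$$\sup_{T_j}|c\cdot\nu-c_j\nu_j|\le\tfrac12\eta_jc_j.$$

Take an integer $R\ge|a|$ such that $[0,1]\times RB$ contains all the tubes, and let $\|\cdot\|_R$ be the supremum over this set. Take a positive rational $\eta\le\frac14\min\eta_j$. Choose $\tilde\nu_1,\dots,\tilde\nu_k$ from a fixed countable dense subset of $\mathcal V$, with $\sum\|\tilde\nu_j-\nu_j\|_R\le\eta$. Lemma 5.3 now gives, for $a'\in A$ and $v'\in\mathcal V$,

$$\left.\begin{gathered}0<c_j=|c|_\infty\le\eta\\ |a'-a|+\|v'-v-c\cdot\tilde\nu\|_R\le\eta|c|_\infty\end{gathered}\right\}\ \Longrightarrow\ W_j\cap\mathcal S(a',v')\ne\emptyset.\tag{5.8}$$

*Step 3. A cone inequality.*

There are only countably many labels $\tau=(W_1,\dots,W_k,\tilde\nu_1,\dots,\tilde\nu_k,R,\eta)$. Let $\mathcal B_\tau$ be the set of pairs $(a,v)\in(A\cap RB)\times\mathcal V$ that satisfy (5.7) and (5.8) with label $\tau$. For any two pairs $(a,v)$ and $(a',v')$ in $\mathcal B_\tau$,

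$$|a'-a|+\|v'-v-c\cdot\tilde\nu\|_R\ge\eta|c|_\infty\qquad\text{whenever }|c|_\infty\le\eta.\tag{5.9}$$

Suppose that this fails for some $c$, which is then nonzero. After exchanging the pairs and replacing $c$ by $-c$ if necessary, we have $c_j=|c|_\infty$ for some $j$. Then (5.8) for the first pair contradicts (5.7) for the second.

By continuity, (5.9) also holds on the closure $\overline{\mathcal B}_\tau$ in $RB\times\mathcal V$. Put
$$A_\tau(v)=\{a:(a,v)\in\overline{\mathcal B}_\tau\}.$$
This multifunction has closed graph and values in a fixed compact set. By Steps 1 and 2, if $v\in\mathcal V_0$, every parameter with more than $2^{k-2}$ qualified gap trajectories lies in $A_\tau(v)$ for some label of length $k$.

*Step 4. Conclusion.*

Fix $\tau$, any $v\in\mathcal V$, and a cube $\mathcal Q\subset\mathbb R^k$ of side $\eta$. If $c,c'\in\mathcal Q$, $a\in A_\tau(v+c\cdot\tilde\nu)$ and $a'\in A_\tau(v+c'\cdot\tilde\nu)$, then (5.9) gives
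$$|c'-c|_\infty\le\eta^{-1}|a'-a|.$$
So the sets $A_\tau(v+c\cdot\tilde\nu)$, for $c\in\mathcal Q$, are the level sets of a Lipschitz map from a bounded subset of $\mathbb R^d$ into $\mathbb R^k$.

For $k=d+1$ the range of this map is null. Hence the closed set $\{v:A_\tau(v)\ne\emptyset\}$ is thin. Taking the union over $\tau$ proves (a).

For $k\le d$ we use Eilenberg's inequality [9, Theorem 7.7]. It implies that almost every level set of such a map has finite $(d-k)$-dimensional Hausdorff measure. For $s>d-k$ and $\epsilon>0$, consider
$$\{v:\mathcal H^s_\infty(A_\tau(v))\ge\epsilon\},$$
where $\mathcal H^s_\infty$ denotes Hausdorff content. This set is closed, because an open cover of $A_\tau(v)$ also covers $A_\tau(v')$ for $v'$ near $v$. It is therefore thin. Taking the union over $\tau$ and over rational $s$ and $\epsilon$ proves (b). □

### 5.5. Proof of Theorem 4.2

Let $v$ satisfy the conclusion of Theorem 4.1(a), and fix $a$ and $g$. The qualified gap trajectories form a finite, relatively open subset of $\mathcal S_{\rm rel}$. Each of them is therefore isolated, and none is ordinary. Conversely, an isolated point of $\mathcal S_{\rm rel}$ that is not ordinary cannot belong to $\overline{\mathcal S}$. This proves (b).

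Let $\bar x$ be a qualified strong local minimizer. It is not a gap trajectory. So it has an open neighborhood $W$ in which all feasible relaxed trajectories are qualified and none is a gap trajectory. Shrink $W$ so that $g\ge g(\bar x)$ on $W\cap\mathcal S$. This set is dense in $W\cap\mathcal S_{\rm rel}$, so by continuity $g\ge g(\bar x)$ on $W\cap\mathcal S_{\rm rel}$. This proves (a).

Finally, if $\mathcal S_{\rm rel}$ is nonempty and bounded, it is compact. The value $\inf(P_{a,v})$ is the minimum of $g$ over $\overline{\mathcal S}$, or $+\infty$ if this set is empty. Thus $\inf(R_{a,v})<\inf(P_{a,v})$ exactly when every relaxed minimizer is a gap trajectory, and (c) follows from (b). □
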